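\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\title{A Globally Convergent Fixed-Point Iteration for the Multivariable
Distributionally Robust LQR with White Nominal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon linear-quadratic control with linear
time-invariant policies, where the disturbance law lies in a Wasserstein-2 ball
around a white nominal law. Hajar, Kargin, Malik and Hassibi characterized the
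saddle point of this problem as the unique fixed point of a frequency-domain
map. They treated convergence of the resulting iteration for scalar plants and
left the general case open. We settle the question of global convergence for the
undiscretized iteration. With a scalar disturbance and any number of states and
inputs, it converges geometrically from every initialization, and we give a
sharp bound on its asymptotic ratio. With two disturbance channels, global
convergence fails: under the normalization they suggest, the fixed point can be
linearly unstable, and orbits of period two can occur. We then insert one
closed-form unitary alignment into each step. The aligned iteration agrees with
the original for scalar disturbances. For every stabilizable plant, of any
dimensions, and every multiplier above the optimal $H_\infty$ level, it converges
globally to the saddle point, geometrically in mean square and at an explicit
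rate. A single-loop version solves the problem for any prescribed radius, also
geometrically.
\end{abstract}

\section{Introduction}

A controller is designed for a model of its disturbances, and that model is
rarely exact. The $H_2$ approach trusts the model fully, while the $H_\infty$
approach discards its statistics. Distributionally robust (DR) control lies
between the two: it guards against all laws within a given distance of a nominal
one.

When the distance is the Wasserstein-2 metric on whole trajectories, the
adversary may correlate the disturbances in time. Over a finite horizon this
leads to semidefinite programs that grow with the horizon \cite{taha,nylof}. Over
an infinite horizon it leads to a game between a causal controller and a power
spectrum, studied for regret in \cite{kargin23,kargin24} and for the
Linear-Quadratic Regulator (LQR) cost in \cite{hajar}.

The main results of \cite{hajar} (Theorems 2 and 4 there) identify the saddle
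point of this game with the unique fixed point of a map built from spectral
factorization. Iterating the map converged exponentially in their experiments.
Their convergence argument, however, covers only one state, one input and one
disturbance, starts from zero, and gives no rate. The general case is the first
open problem listed in \cite{hajar}, and the same question is raised for regret
in \cite{kargin23}.

\subsection{Contributions}

We strengthen the fixed-point characterization to a globally attracting one.
Throughout, the nominal covariance is the identity, as in \cite{hajar}, and all
iterations are carried out exactly on the unit circle.

\paragraph{Global Geometric Convergence in All Dimensions.}
We introduce an aligned fixed-point map. Like the original, it uses one spectral
factorization per step and has no step size. For every multiplier $\gamma$ above
the optimal $H_\infty$ level, its spectra and controllers converge geometrically
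in mean square, at an explicit rate (Theorem~\ref{thm:main}). Updating $\gamma$
within each step solves the problem for a prescribed radius, without an outer
search and without knowledge of the $H_\infty$ level.

\paragraph{Resolution of the Convergence Question.}
For scalar disturbances, the original iteration converges uniformly and
geometrically for every plant. We also bound the convergence ratio plotted in
\cite[Fig.~5]{hajar}, and the bound is asymptotically sharp
(Theorem~\ref{thm:scalar}). For two disturbance channels, with spectral factors
positive definite at infinity, the original iteration can cycle
(Theorem~\ref{thm:counter}).

\paragraph{State-Space Controllers for Vector Disturbances.}
Windowing an iterate gives a finite-order controller whose worst-case cost is
within $\epsilon$ of the optimum after $O(\log(1/\epsilon))$ iterations
(Corollary~\ref{cor:fir}).

\paragraph{Comparison to Earlier Work.}
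For the infinite-horizon regret problem, \cite[Thm.~4.5]{kargin24} gives an
$O(1/k)$ bound on the objective gap of a Frank--Wolfe method. Adaptive
Frank--Wolfe methods converge linearly for finite-dimensional Wasserstein
estimation \cite[Thm.~6.2]{nguyen}, and \cite{nylof} notes that this carries over
to finite-horizon control with zero nominal mean. These results concern a
different algorithm, and the linear rates are finite-dimensional. In our setting
one must also exclude concentration of the spectra near single frequencies.

Our ascent argument starts from the auxiliary-variable bound that Yu \cite{yu}
used for multiplicative algorithms in optimal design, which are relatives of
Lawson's reweighting \cite{lawson}. The map of \cite{hajar} resembles the
exponent-one case there, in which that bound gives no strict progress and cycles
can occur. We show that the Wasserstein penalty supplies a quantitative gain, and
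we find an alignment that preserves this gain for noncommuting matrices. The step
from gain to rate is the usual gradient-domination argument \cite{polyak}.

\section{Preliminaries and Problem Setup}

\subsection{Notations}
Matrix functions are defined on the unit circle $\mathbb T$, and $\int$ denotes
the normalized integral over $\mathbb T$. Adjoints, square roots and the order
$\succeq$ are pointwise. We write $\Tr F=\int\tr F$ and $\|F\|_2^2=\Tr F^*F$. The
spectral norm is $\|\cdot\|$, and $\|F\|_\infty$ is its essential supremum. A
function is causal if it has the form $\sum_{i\ge0}F_iz^{-i}$, and $H_\infty$ is
the set of bounded causal functions. The causal and strictly anticausal parts of
$F$ are $\{F\}_+$ and $\{F\}_-$.

Let $\mathscr M$ be the set of bounded Hermitian $p\times p$ functions
$M\succeq I$. Each has a canonical factorization $M=LL^*$ with
$L,L^{-1}\in H_\infty$, unique up to a constant unitary factor on the right
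\cite{wiener}. Finally, put
\[
\varphi(x)=\tfrac12+\sqrt{\tfrac14+x},\qquad x\ge0 .
\]
Thus $y=\varphi(x)$ is the root $y\ge1$ of $y^2-y=x$, and
$\varphi(x)\le1+\sqrt x$.

\subsection{Linear-Quadratic Control}
The plant is
\[
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad
x_t\in\mathbb R^n,\quad u_t\in\mathbb R^d,\quad w_t\in\mathbb R^p,
\]
with stage cost $\|x_t\|^2+\|u_t\|^2$. Positive definite weights reduce to this
case by scaling. We assume throughout that $(A,B_u)$ is stabilizable and
$B_w\ne0$.

Let $P$ be the stabilizing solution of the LQR Riccati equation, and set
$R_e=I+B_u^*PB_u$, $K_{\rm lqr}=R_e^{-1}B_u^*PA$ and $A_K=A-B_uK_{\rm lqr}$. The
causal linear time-invariant policies with a stable closed loop are
\begin{equation}\label{eq:youla}
u=-K_{\rm lqr}x-R_e^{-1}B_u^*PB_ww+R_e^{-1/2}Qw,\qquad Q\in H_\infty .
\end{equation}
As recalled in Appendix~\ref{ap:def}, the map from $w$ to $(x,u)$ is
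\begin{equation}\label{eq:T}
T_Q=T_\circ+\Theta(Q-\Gamma),\qquad \Theta^*\Theta=I,\qquad\Theta^*T_\circ=0 .
\end{equation}
Here $\Theta$, $T_\circ$ and $\Gamma$ are rational without poles on $\mathbb T$,
$T_\circ$ is the closed loop of the optimal noncausal policy, and
\[
\Gamma(z)=\overline C(z^{-1}I-A_K^*)^{-1}\overline D,\qquad
\overline C=-R_e^{-1/2}B_u^*,\qquad\overline D=A_K^*PB_w .
\]
Let $\gamma_\infty=\inf_Q\|T_Q\|_\infty^2$. By \eqref{eq:T},
$\|T_\circ\|_\infty^2\le\gamma_\infty$. Let $\kappa$ be the least constant such
that $\|s\|_\infty\le\kappa\|s\|_2$ on the finite-dimensional space
$\mathscr S=\{\overline C(z^{-1}I-A_K^*)^{-1}v:v\in\mathbb C^n\}$.

\subsection{Distributionally Robust LQR Control}
Take a zero-mean white nominal disturbance with identity covariance, and a
Wasserstein-2 ball of radius $r\sqrt T$ over a horizon $T$. In
\cite[Thm.~1]{hajar} and \cite[Sec.~3]{kargin24}, the limiting worst-case cost
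per step is reduced to a spectral problem. We take that form as our definition:
\[
C(Q,r)=\sup\bigl\{\Tr(T_Q^*T_QM):\ M\succeq0,\ \|\sqrt M-I\|_2\le r\bigr\}.
\]

\begin{problem}[Prescribed radius]\label{pb:r}
Given $r>0$, find a saddle point of $\Tr(T_Q^*T_QM)$, minimized over
$Q\in H_\infty$ and maximized over $M\succeq0$ with $\|\sqrt M-I\|_2\le r$. Its
first component minimizes $C(\cdot,r)$.
\end{problem}

\begin{problem}[Prescribed multiplier]\label{pb:g}
Given $\gamma>\gamma_\infty$, find a saddle point over $Q\in H_\infty$ and
integrable $M\succeq0$ of
\[
\mathcal L_\gamma(Q,M)=\Tr(T_Q^*T_QM)-\gamma\|\sqrt M-I\|_2^2 .
\]
\end{problem}

Up to scaling and an additive constant, Problem~\ref{pb:g} is the problem of
\cite[Thm.~2]{hajar}. For $L\in H_\infty$ define
\[
S_L=\{\Gamma L\}_-,\qquad W_L=S_L^*S_L+L^*T_\circ^*T_\circ L .
\]
If $L$ is a canonical factor of $M\in\mathscr M$, the best response to $M$ is the
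Wiener--Hopf controller $Q_M=\{\Gamma L\}_+L^{-1}$. We abbreviate
$T_M=T_{Q_M}$ and $R_M=T_M^*T_M$, and set
\[
\Phi(M)=\Tr(R_MM),\qquad J_\gamma(M)=\Phi(M)-\gamma\|\sqrt M-I\|_2^2 .
\]
The Karush--Kuhn--Tucker (KKT) conditions of \cite[Thm.~2]{hajar} read
\begin{equation}\label{eq:kkt}
Q=Q_M,\qquad L^*L=\varphi(W_L/\gamma)^2 .
\end{equation}
The \emph{original iteration} \cite[Eq.~(16) and Alg.~1]{hajar} is
$L_{k+1}=\mathcal F_\gamma(L_k)$, where $L'=\mathcal F_\gamma(L)$ is determined by
\begin{equation}\label{eq:orig}
(L')^*L'=\varphi(W_L/\gamma)^2,\qquad L',(L')^{-1}\in H_\infty,\qquad
L'(\infty)\succ0 .
\end{equation}
The last condition is the normalization suggested in \cite[App.~III]{hajar}.

\section{Main Theoretical Results}

The update \eqref{eq:orig} prescribes $(L')^*L'$, whereas the objective depends
on $L'(L')^*$. These matrices have the same eigenvalues, but the eigenvectors of
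the second are left to the spectral factorization. We keep the eigenvalues and
choose the eigenvectors explicitly. For $M\in\mathscr M$ with canonical factor
$L$, let
\begin{equation}\label{eq:aligned}
\Omega_M=LW_LL^*,\qquad Z_M=\Omega_M^{1/2}M^{-1}\Omega_M^{1/2},\qquad
\mathcal A_\gamma(M)=\varphi(Z_M/\gamma)^2 .
\end{equation}
We will see that $\Omega_M=MR_MM$, so the choice of $L$ is irrelevant, and that
$Z_M$ is unitarily similar to $W_L$ at each frequency. In particular,
$\mathcal A_\gamma$ maps $\mathscr M$ into itself. For $p=1$ we have $Z_M=W_L$,
and \eqref{eq:aligned} is the original update.

\begin{algo}[\texttt{Aligned-Fixed-Point}]\label{alg}
Choose any $M_0\in\mathscr M$. For $k=0,1,\dots$:
\begin{enumerate}
\item Factor $M_k$, and compute $Q_k=Q_{M_k}$ and $Z_{M_k}$.
\item For Problem~\ref{pb:g}, set $\gamma_k=\gamma$. For Problem~\ref{pb:r}, let
$\gamma_k$ be the unique positive solution of the scalar equation
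$\|\varphi(Z_{M_k}/\gamma_k)-I\|_2=r$.
\item Set $M_{k+1}=\mathcal A_{\gamma_k}(M_k)$.
\end{enumerate}
\end{algo}

Write $V_k=\Phi(M_k)$ for Problem~\ref{pb:r} and $V_k=J_\gamma(M_k)$ for
Problem~\ref{pb:g}.

\begin{theorem}[The saddle point attracts globally]\label{thm:main}
Let $n,d,p$ be arbitrary. Run Algorithm~\ref{alg} from any $M_0\in\mathscr M$,
either for Problem~\ref{pb:r} with $r>0$ or for Problem~\ref{pb:g} with
$\gamma>\gamma_\infty$.
\begin{enumerate}
\item[(i)] The problem has exactly one saddle point $(Q_\star,M_\star)$, and
$M_\star\in\mathscr M$. The multipliers converge to some
$\gamma_\star>\gamma_\infty$, and \eqref{eq:kkt} holds at the saddle point with
$\gamma=\gamma_\star$. The spectrum $M_\star$ is the only fixed point of
$\mathcal A_{\gamma_\star}$ in $\mathscr M$.
\item[(ii)] The number $\Lambda=\sup_k\|\sqrt{M_k}\|_\infty$ is finite. For
Problem~\ref{pb:g}, put $\rho=\sqrt{\gamma_\infty/\gamma}$ and
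$b=\max\{\|\sqrt{M_0}\|_2,\sqrt p/(1-\rho)\}$. Then
\[
\Lambda\le\max\Bigl\{\|\sqrt{M_0}\|_\infty,\ \frac{1+\kappa b}{1-\rho}\Bigr\}.
\]
\item[(iii)] Let $V_\star$ be the saddle value. For all $k\ge1$,
\begin{gather}
0\le V_\star-V_{k+1}\le\Bigl(1-\frac1{4\Lambda^5}\Bigr)(V_\star-V_k),
\label{eq:rate}\\
\|\sqrt{M_k}-\sqrt{M_\star}\|_2^2\le\frac{\Lambda}{\gamma_\star}(V_\star-V_k),
\qquad\|Q_k-Q_\star\|_2^2\le4\Lambda^3(V_\star-V_k).\label{eq:dist}
\end{gather}
\end{enumerate}
\end{theorem}

\begin{proof}
Each step increases the objective by a weighted squared KKT residual. The finite
dimension of $\mathscr S$ keeps the iterates uniformly bounded, and on bounded
sets the residual controls the remaining gap. The details are in
Appendix~\ref{ap:main}.
\end{proof}

The proof does not presuppose a saddle point. It obtains one, with a bounded
spectrum, as the limit of the iteration. Since the plant is real, a constant real
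$M_0$ gives iterates with real Fourier coefficients. Hence $Q_\star$ and
$M_\star$ have real coefficients too.

\begin{remark}
For Problem~\ref{pb:g} and $M_0=I$, part (ii) gives
$\Lambda\le(1+\kappa\sqrt p)/(1-\rho)^2$. For Problem~\ref{pb:r} we prove that
$\Lambda$ is finite but give no explicit bound. The exponent in \eqref{eq:rate}
is not claimed to be sharp.
\end{remark}

\begin{remark}\label{rem:regret}
Replacing $T_\circ$ by zero in \eqref{eq:T} gives the regret problem of
\cite{kargin23,kargin24}, and $\gamma_\infty$ becomes the optimal worst-case
regret. If $\Gamma\ne0$, the proof of Theorem~\ref{thm:main} applies unchanged.
For $p=1$, it therefore also establishes convergence of the undiscretized
iteration of \cite{kargin23}.
\end{remark}

\section{Convergence of the Original Fixed-Point Iteration}

\subsection{Scalar Disturbances}
For $p=1$, Theorem~\ref{thm:main} applies to the original iteration, and its
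conclusions can be sharpened. Put $l_k=|L_k|$, $M_k=l_k^2$ and
$l_\star=\sqrt{M_\star}$. In this case $\|l-\tilde l\|_2$ is the
Bures--Wasserstein distance between the spectra $l^2$ and $\tilde l^2$.

\begin{theorem}[Uniform convergence and asymptotic ratio]\label{thm:scalar}
Let $p=1$, let $n,d$ be arbitrary, and let $\gamma>\gamma_\infty$. Run
\eqref{eq:orig} from any $L_0\in H_\infty$.
\begin{enumerate}
\item[(i)] Both $\|l_k-l_\star\|_\infty$ and $\|R_{M_k}-R_{M_\star}\|_\infty$ tend
to zero geometrically. If $L_0$ is Lipschitz on $\mathbb T$, so does
$\|Q_{M_k}-Q_\star\|_\infty$.
\item[(ii)] Let $\theta=\|T_{Q_\star}\|_\infty^2/\gamma\in(0,1)$. Any two runs
satisfy
\[
\|l_{k+1}-\tilde l_{k+1}\|_2\le
\Bigl(\frac{2\theta}{1+\theta}+o(1)\Bigr)\|l_k-\tilde l_k\|_2
\qquad(k\to\infty).
\]
For every $\theta\in(0,1)$, some instance attains this asymptotic ratio.
\end{enumerate}
\end{theorem}

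\begin{proof}
Once $S_{L_k}$ is regarded as an input, the recursion is a contraction at each
frequency. This gives (i). Part (ii) follows from the Wiener--Hopf orthogonality
relation. See Appendix~\ref{ap:scalar}.
\end{proof}

\subsection{Vector Disturbances}
The restriction to $p=1$ cannot be removed.

\begin{theorem}[Failure of global convergence]\label{thm:counter}
Let $n=p=2$, $d=1$ and $\gamma=1$. Among plants with $(A,B_u)$ and $(A,B_w)$
stabilizable and $\gamma_\infty<1$, there are:
\begin{enumerate}
\item[(i)] a plant for which the derivative of $\mathcal F_1$ at its fixed point,
taken in the Wiener algebra, has an eigenvalue in $(-3,-2)$;
\item[(ii)] a plant for which $\mathcal F_1$ has an orbit of exact period two.
\end{enumerate}
\end{theorem}

\begin{proof}
We take two decoupled scalar plants and perturb the off-diagonal entries of $L$.
The eigenvalue equation becomes a scalar Wiener--Hopf equation, which is explicit
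in a limiting regime. A Lyapunov--Schmidt reduction then produces the periodic
orbit. See Appendix~\ref{ap:counter}.
\end{proof}

On these same plants, Algorithm~\ref{alg} converges from every
$M_0\in\mathscr M$.

\section{Controllers with a State-Space Structure}

For $p>1$, Theorem~\ref{thm:main} gives convergence of $Q_k$ in mean square. This
alone does not control $C(Q_k,r)$, because the adversary can exploit a narrow
peak. A triangular window removes such peaks. If $Q_k=\sum_iQ_{k,i}z^{-i}$, let
\[
Q_k^{[m]}=\sum_{i=0}^{m-1}\Bigl(1-\frac im\Bigr)Q_{k,i}z^{-i}.
\]
With this parameter, \eqref{eq:youla} is a stabilizing state feedback plus a
filter that stores $m-1$ past disturbances.

\begin{corollary}\label{cor:fir}
Run Algorithm~\ref{alg} for Problem~\ref{pb:r}. There is a constant $c_0$,
depending only on the plant, such that for all $k,m\ge1$,
\[
\sqrt{C(Q_k^{[m]},r)}\le\sqrt{C(Q_\star,r)}
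+(\sqrt p+r)\Bigl(\frac{c_0}m+\sqrt m\,\|Q_k-Q_\star\|_2\Bigr).
\]
For a fixed plant, radius and initialization, an excess cost of at most
$\epsilon$ is thus reached with $k=O(\log(1/\epsilon))$ and $m=O(1/\epsilon)$.
\end{corollary}

\begin{proof}
Let $E_Q=\bigl[\begin{smallmatrix}Q-\Gamma\\T_\circ\end{smallmatrix}\bigr]$ and
$\mathcal N(E)=\sup\{\|EX\|_2:X\succeq0,\ \|X-I\|_2\le r\}$, so that
$C(Q,r)=\mathcal N(E_Q)^2$. The seminorm $\mathcal N$ is invariant under
rotations of $\mathbb T$, and $\mathcal N(E)\le(\sqrt p+r)\|E\|_\infty$. The
Fej\'er mean $E^{[m]}$ is an average of rotations of $E$, so
$\mathcal N(E^{[m]})\le\mathcal N(E)$. Now
\[
E_{Q_k^{[m]}}=(E_{Q_\star})^{[m]}+\bigl(E_0-E_0^{[m]}\bigr)
+\begin{bmatrix}(Q_k-Q_\star)^{[m]}\\0\end{bmatrix}.
\]
Let $E_{0,i}$ be the Fourier coefficients of the rational function $E_0$, and put
$c_0=\sum_i|i|\,\|E_{0,i}\|$. The second term has supremum norm at most $c_0/m$.
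By Cauchy--Schwarz, the third has supremum norm at most
$\sqrt m\|Q_k-Q_\star\|_2$. The last claim follows from
Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Future Work}

Several questions are not answered here. We have not analyzed the error due to a
finite frequency grid, or uniform convergence of the aligned iterates for $p>1$.
Theorem~\ref{thm:counter} does not determine the behavior of the original
iteration from a particular start such as $L_0=I$. Colored nominal spectra and
measurement feedback also lie outside our results.

\appendix

\section{Definitions and the Wiener--Hopf Step}\label{ap:def}

This appendix collects standard facts; see \cite{kailath}. Put
\[
C_K=\begin{bmatrix}I\\-K_{\rm lqr}\end{bmatrix},\qquad
\Theta=\Bigl(C_K(zI-A_K)^{-1}B_u+\begin{bmatrix}0\\I\end{bmatrix}\Bigr)R_e^{-1/2}.
\]
The policy \eqref{eq:youla} gives $T_Q=T_{H_2}+\Theta Q$, where
$T_{H_2}=C_K(zI-A_K)^{-1}B_w-\Theta R_e^{-1/2}B_u^*PB_w$. The Riccati identities
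$C_K^*C_K=P-A_K^*PA_K$ and $B_u^*PA_K=K_{\rm lqr}$ imply
\[
\Theta^*C_K(zI-A_K)^{-1}=R_e^{-1/2}B_u^*(I-zA_K^*)^{-1}P .
\]
Hence $\Theta^*\Theta=I$ and $\Theta^*T_{H_2}=-\Gamma$. This proves \eqref{eq:T}
with $T_\circ=(I-\Theta\Theta^*)T_{H_2}$.

If $L=\sum_{i\ge0}\hat L_iz^{-i}$, then
\begin{equation}\label{eq:S}
S_L=\overline C(z^{-1}I-A_K^*)^{-1}\sum_{i\ge0}(A_K^*)^i\,\overline D\hat L_i .
\end{equation}
The columns of $S_L$ therefore lie in $\mathscr S$, and
$\|S_L\|_\infty\le\kappa\|S_L\|_2$.

\begin{lemma}\label{lem:wh}
Let $M,\tilde M\in\mathscr M$, and let $L$ be a canonical factor of $M$. Then
$Q_M\in H_\infty$ and $W_L=L^*R_ML$. For every $Q\in H_\infty$,
\begin{gather}
\Tr(T_QMT_M^*)=\Phi(M),\label{eq:orth}\\
\Tr(T_Q^*T_QM)=\Phi(M)+\|(Q-Q_M)L\|_2^2.\label{eq:pyth}
\end{gather}
Moreover,
\begin{equation}\label{eq:lip}
\|Q_M-Q_{\tilde M}\|_2\le\|T_{\tilde M}\|_\infty\|M-\tilde M\|_2 .
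\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from $Q_M-\Gamma=-S_LL^{-1}$. For $D\in H_\infty$ the
product $DL$ is causal, so
\[
\Tr\bigl(DM(Q_M-\Gamma)^*\bigr)=-\Tr(DLS_L^*)=0 .
\]
Taking $D=Q-Q_M$ and using \eqref{eq:T} gives \eqref{eq:orth} and
\eqref{eq:pyth}. Taking $D=Q_M-Q_{\tilde M}$, for both $M$ and $\tilde M$, gives
\[
\|D\|_2^2\le\Tr(DMD^*)=\Tr\bigl(D(\tilde M-M)(Q_{\tilde M}-\Gamma)^*\bigr).
\]
Cauchy--Schwarz now yields \eqref{eq:lip}.
\end{proof}

Since $B_w\neq0$, no closed loop vanishes. Thus \eqref{eq:pyth} implies
\begin{equation}\label{eq:Phi}
0<\Phi(I)\le\Phi(M)\le\gamma_\infty\Tr M\qquad(M\in\mathscr M).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Fix $M\in\mathscr M$ with canonical factor $L$, and any $\gamma>0$. Define
\begin{gather*}
X=\sqrt M,\qquad Y=\sqrt{L^*L},\qquad Y_+=\varphi(W_L/\gamma),\qquad
\Delta=Y_+-Y,\\
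\eta=\Tr(\Delta Y_+^{-1}\Delta),\qquad G=\gamma^{-1}R_M-I+X^{-1}.
\end{gather*}
The matrix $U=X^{-1}L$ is unitary, and $Y=U^*XU=L^*X^{-1}L$. Since
$W_L=\gamma(Y_+^2-Y_+)$, we obtain
\begin{equation}\label{eq:G}
L^*GL=(Y_+^2-Y_+)-(Y^2-Y)=\Delta(Y_+-I)+Y\Delta .
\end{equation}
As $Y,Y_+\succeq I$, the equation $G=0$ is equivalent to $Y=Y_+$. This is the
second condition in \eqref{eq:kkt}.

\subsection*{One step of the iteration}

\begin{lemma}[Ascent]\label{lem:ascent}
At almost every frequency, $Z_M$ is unitarily similar to $W_L$. Moreover,
$M_+=\mathcal A_\gamma(M)$ satisfies
\[
J_\gamma(M_+)-J_\gamma(M)\ge\gamma\eta .
\]
\end{lemma}

\begin{proof}
Write $W=W_L$ and $\Omega=LWL^*=MR_MM$. At a fixed frequency, take a polar
decomposition $LW^{1/2}=\Omega^{1/2}O$ with $O$ unitary. Then
$L^{-1}\Omega^{1/2}=W^{1/2}O^*$, so
\[
Z_M=OWO^*,\qquad M_+=OY_+^2O^*,\qquad O^*\Omega O=W^{1/2}Y^2W^{1/2}.
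\]
Because $W=\gamma(Y_+^2-Y_+)$ commutes with $Y_+$,
\begin{equation}\label{eq:key}
\tr(\Omega M_+^{-1})=\tr(Y^2WY_+^{-2})=\gamma\tr\bigl(Y^2(I-Y_+^{-1})\bigr).
\end{equation}
We integrate only identities from which $O$ has dropped out, so $O$ need not be
measurable. By \eqref{eq:orth},
\[
0\le\bigl\|T_{M_+}M_+^{1/2}-T_MMM_+^{-1/2}\bigr\|_2^2
=\Phi(M_+)-2\Phi(M)+\Tr(\Omega M_+^{-1}).
\]
Also $\Phi(M)=\Tr W=\gamma\Tr(Y_+^2-Y_+)$. Combining these facts with
\eqref{eq:key} gives
\begin{align*}
\frac{J_\gamma(M_+)-J_\gamma(M)}{\gamma}
&\ge\Tr\bigl[Y_+^2-Y_+-Y^2(I-Y_+^{-1})-(Y_+-I)^2+(Y-I)^2\bigr]\\
&=\Tr\bigl[Y_+-2Y+YY_+^{-1}Y\bigr]=\eta .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[The residual controls the gap]\label{lem:gap}
Let $\tilde M\succeq0$ be integrable. Put $\tilde X=\sqrt{\tilde M}$ and
$x=\|(\tilde X-X)X^{-1/2}\|_2$. Then
\begin{equation}\label{eq:expand}
\mathcal L_\gamma(Q_M,\tilde M)-J_\gamma(M)
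=\gamma\bigl[\Tr G(\tilde M-M)-x^2\bigr].
\end{equation}
If also $\tilde M\in\mathscr M$ and $X,\tilde X,Y_+\preceq\Lambda I$, then
$\|G\|_2\le2\Lambda^{3/2}\sqrt\eta$ and
\begin{equation}\label{eq:pl}
J_\gamma(\tilde M)-J_\gamma(M)
\le\gamma\bigl(4\Lambda^{5/2}\sqrt\eta\,x-x^2\bigr)\le4\Lambda^5\gamma\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\tilde X-X$. The left side of \eqref{eq:expand} equals
$\gamma\Tr[(G-X^{-1})(\tilde M-M)+2D]$. Since $\tilde M-M=XD+DX+D^2$, we have
$\Tr X^{-1}(\tilde M-M)=2\Tr D+x^2$. This proves \eqref{eq:expand}.

Under the extra assumptions, $X\succeq I$ and \eqref{eq:G} give
\[
\|G\|_2\le\|X^{1/2}G\|_2\le\|XGX\|_2=\|L^*GL\|_2
\le2\Lambda\|\Delta\|_2\le2\Lambda^{3/2}\sqrt\eta .
\]
The Hermitian part of $(X+\tilde X)D$ is $\tilde M-M$. Therefore
\[
\Tr G(\tilde M-M)
=\operatorname{Re}\Tr\bigl[X^{1/2}G(X+\tilde X)\,DX^{-1/2}\bigr]
\le4\Lambda^{5/2}\sqrt\eta\,x .
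\]
Now use $J_\gamma(\tilde M)\le\mathcal L_\gamma(Q_M,\tilde M)$ for the first
inequality in \eqref{eq:pl}, and maximize over $x$ for the second.
\end{proof}

From here on, a subscript $k$ means evaluation at $(M_k,\gamma_k)$.

In Problem~\ref{pb:r}, $Z_{M_k}$ is bounded and $\Tr Z_{M_k}=\Phi(M_k)>0$. Hence
$\gamma\mapsto\|\varphi(Z_{M_k}/\gamma)-I\|_2$ decreases continuously and
strictly from $\infty$ to $0$. So $\gamma_k$ is well defined, and
$\|X_k-I\|_2=r$ for $k\ge1$. In both problems, then, for $j\ge k\ge1$,
\begin{equation}\label{eq:V}
V_j-V_k=J_{\gamma_k}(M_j)-J_{\gamma_k}(M_k),\qquad
V_{k+1}-V_k\ge\gamma_k\eta_k .
\end{equation}

\subsection*{Uniform boundedness}

The matrix $X_{k+1}$ is pointwise unitarily similar to
$\varphi(W_{L_k}/\gamma_k)$. Using $\varphi(x)\le1+\sqrt x$ and
$\|S_{L_k}\|_2^2\le\Tr W_{L_k}=\Phi(M_k)$, we get
\begin{align}
\|X_{k+1}\|_2&\le\sqrt p+\sqrt{\Phi(M_k)/\gamma_k},\label{eq:b2}\\
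\|X_{k+1}\|_\infty&\le1+\kappa\sqrt{\Phi(M_k)/\gamma_k}
+\gamma_k^{-1/2}\|T_\circ\|_\infty\|X_k\|_\infty .\label{eq:binf}
\end{align}

\emph{Problem~\ref{pb:g}.} By \eqref{eq:Phi},
$\sqrt{\Phi(M_k)/\gamma}\le\rho\|X_k\|_2$. Induction in \eqref{eq:b2} gives
$\|X_k\|_2\le b$. Then \eqref{eq:binf} gives
$\|X_{k+1}\|_\infty\le1+\kappa b+\rho\|X_k\|_\infty$, which proves the bound in
(ii). Also $V_k\le\gamma_\infty b^2$, so $\sum_k\eta_k<\infty$ by \eqref{eq:V}.

\emph{Problem~\ref{pb:r}.} Here
\begin{equation}\label{eq:gk}
\Phi(M_k)/\gamma_k=\Tr(X_{k+1}^2-X_{k+1})=r^2+\Tr(X_{k+1}-I)
\in[r^2,\ r^2+r\sqrt p].
\end{equation}
For $k\ge1$ we have $\|X_k\|_2\le\sqrt p+r$. By \eqref{eq:Phi} and \eqref{eq:gk},
the values $V_k$ are bounded and the $\gamma_k$ stay in a compact subset of
$(0,\infty)$. Again $\sum_k\eta_k<\infty$, so the integrand of $\eta_k$ tends to
zero almost everywhere.

We claim that $\bar\gamma=\liminf_k\gamma_k$ exceeds $\|T_\circ\|_\infty^2$.
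Restrict $k$ to a subsequence on which $\gamma_k\to\bar\gamma$, and let
\[
y(z)=\liminf_k\bigl(\|X_k(z)\|^2+\|X_{k+1}(z)\|^2\bigr).
\]
By Fatou's lemma, $y$ is integrable. For almost every $z$, choose a further
subsequence, depending on $z$, that attains the finite limit $y(z)$. Along it,
$Y_k(z)$ and $Y_{+,k}(z)$ are bounded. Hence $\Delta_k(z)\to0$. Then
$G_k(z)\to0$ by \eqref{eq:G}, because $\|L_k^{-1}\|\le1$. We also have
\[
\gamma_k^{-1}T_\circ^*T_\circ\preceq\gamma_k^{-1}R_{M_k}=I-X_k^{-1}+G_k .
\]
Passing to the limit gives
\[
v(z):=1-\|T_\circ(z)\|^2/\bar\gamma\ \ge\ y(z)^{-1/2}\quad\text{almost everywhere.}
\]
Thus $v\ge0$ and $v^{-2}$ is integrable. But $v$ is Lipschitz, so a zero of $v$
would make $v^{-2}$ nonintegrable. Hence $\min v>0$, which proves the claim.

For large $k$, the coefficient of $\|X_k\|_\infty$ in \eqref{eq:binf} is
therefore at most a constant less than one. The other terms are bounded by
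\eqref{eq:gk}. Each of the finitely many earlier iterates is bounded, so
$\Lambda<\infty$. This completes (ii).

\subsection*{The limit and the rate}

For $j\ge k\ge1$, apply \eqref{eq:pl} with $M=M_k$, $\tilde M=M_j$ and
$\gamma=\gamma_k$. Its left side is $V_j-V_k\ge0$ by \eqref{eq:V}. Hence
$x\le4\Lambda^{5/2}\sqrt{\eta_k}$, and
\begin{equation}\label{eq:cauchy}
\|X_j-X_k\|_2\le4\Lambda^3\sqrt{\eta_k},\qquad
V_j-V_k\le4\Lambda^5(V_{k+1}-V_k).
\end{equation}
Since $\eta_k\to0$, the sequence $X_k$ converges in mean square to some $X_\star$
with $I\preceq X_\star\preceq\Lambda I$. Put $M_\star=X_\star^2$ and
$Q_\star=Q_{M_\star}$. By \eqref{eq:lip}, $\|Q_k-Q_\star\|_2\to0$, and so
$\int\|R_{M_k}-R_{M_\star}\|\to0$. By Lemma~\ref{lem:gap}, $\|G_k\|_2\to0$. Every
limit point $\gamma_\star$ of $(\gamma_k)$ therefore satisfies
\begin{equation}\label{eq:star}
R_{M_\star}=\gamma_\star(I-X_\star^{-1}).
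\end{equation}
Since $R_{M_\star}\ne0$, this determines $\gamma_\star$, so
$\gamma_k\to\gamma_\star$. It also gives \eqref{eq:kkt} and
\[
\gamma_\infty\le\|T_{Q_\star}\|_\infty^2\le\gamma_\star(1-1/\Lambda)<\gamma_\star .
\]

By \eqref{eq:expand} and \eqref{eq:star}, every integrable $M\succeq0$ satisfies
\begin{equation}\label{eq:saddle}
\mathcal L_{\gamma_\star}(Q_\star,M)=J_{\gamma_\star}(M_\star)
-\gamma_\star\|(\sqrt M-X_\star)X_\star^{-1/2}\|_2^2 .
\end{equation}
Thus $M_\star$ is the unique best response to $Q_\star$ in Problem~\ref{pb:g}. In
Problem~\ref{pb:r} we have $\|X_\star-I\|_2=r$. Every feasible $M$ satisfies
$\Tr(R_{M_\star}M)\le\mathcal L_{\gamma_\star}(Q_\star,M)+\gamma_\star r^2$, with
equality at $M_\star$, so the same conclusion holds. By \eqref{eq:pyth},
$Q_\star$ is the unique best response to $M_\star$. The pair is therefore a
saddle point. It is the only one, because saddle points of a zero-sum game are
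interchangeable.

Now $V_j\uparrow V_\star$, and letting $j\to\infty$ in \eqref{eq:cauchy} gives
\eqref{eq:rate}. Next,
\[
V_\star-V_k=J_{\gamma_\star}(M_\star)-J_{\gamma_\star}(M_k)
\ge J_{\gamma_\star}(M_\star)-\mathcal L_{\gamma_\star}(Q_\star,M_k)
\ge\frac{\gamma_\star}{\Lambda}\|X_k-X_\star\|_2^2
\]
by \eqref{eq:saddle}. By \eqref{eq:lip},
$\|Q_k-Q_\star\|_2\le2\Lambda\sqrt{\gamma_\star}\,\|X_k-X_\star\|_2$. This proves
\eqref{eq:dist}.

Finally, \eqref{eq:star} shows that $R_{M_\star}$ commutes with $M_\star$. Hence
$Z_{M_\star}=\gamma_\star(X_\star^2-X_\star)$ and
$\mathcal A_{\gamma_\star}(M_\star)=M_\star$. There is no other fixed point,
because all orbits of $\mathcal A_{\gamma_\star}$ in $\mathscr M$ have the same
limit, by the case of Problem~\ref{pb:g}. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{ap:scalar}

For every $L_0\in H_\infty$ we have $M_1\in\mathscr M$. Apply
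Theorem~\ref{thm:main} from that point on. It gives $1\le l_k\le\Lambda$ for
$k\ge1$, and $\|l_k-l_\star\|_2\to0$ geometrically.

\emph{(i)} Let $f_k=\log l_k-\log l_\star$, so that $|f_k|\le|l_k-l_\star|$. With
$L_\star(\infty)>0$, the normalized scalar factors satisfy
\begin{equation}\label{eq:cep}
\log L_k-\log L_\star=f_{k,0}+2\sum_{i\ge1}f_{k,i}z^{-i},
\end{equation}
where $f_{k,i}$ are the Fourier coefficients of $f_k$. Since
$|L_k|,|L_\star|\le\Lambda$, we get $\|L_k-L_\star\|_2\le\sqrt2\Lambda\|f_k\|_2$.
Therefore
\[
\|S_{L_k}-S_{L_\star}\|_\infty\le\kappa\|\Gamma\|_\infty\|L_k-L_\star\|_2
\]
tends to zero geometrically. At each frequency, the iteration can be written with
a Euclidean norm:
\begin{equation}\label{eq:point}
l_{k+1}=\tfrac12+\bigl\|\bigl(\tfrac12,\ \gamma^{-1/2}S_{L_k},\
\gamma^{-1/2}T_\circ l_k\bigr)\bigr\| .
\end{equation}
The triangle inequality gives
\[
\|l_{k+1}-l_\star\|_\infty\le\gamma^{-1/2}\|S_{L_k}-S_{L_\star}\|_\infty
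+\rho\|l_k-l_\star\|_\infty .
\]
As $\rho<1$, $l_k$ converges uniformly and geometrically. So does
$R_{M_k}=\gamma(l_{k+1}^2-l_{k+1})/l_k^2$.

Suppose that $L_0$ is Lipschitz. The functions $S_{L_k}$ form a bounded subset of
$\mathscr S$, so they are uniformly Lipschitz. By \eqref{eq:point},
$\Lip(l_{k+1})\le c+\rho\Lip(l_k)$ for a constant $c$. Thus $l_k$, $l_\star$ and
$f_k$ are uniformly Lipschitz. For every integer $m\ge1$, Cauchy--Schwarz gives
\[
\sum_i|f_{k,i}|\le\sqrt{2m+1}\,\|f_k\|_2+\sqrt{2/m}\,\Lip(f_k).
\]
Optimizing over $m$ bounds this sum by a constant times $\|f_k\|_2^{1/2}$. By
\eqref{eq:cep}, $1/L_k$ converges uniformly and geometrically. Hence so does
$Q_{M_k}=\Gamma-S_{L_k}/L_k$.

\emph{(ii)} Let $t_k=\sqrt{R_{M_k}/\gamma}$, and define $\tilde t_k$ from the
second run. By \eqref{eq:orth} and pointwise Cauchy--Schwarz,
$\int t_k^2l_k^2\le\int t_k\tilde t_kl_k^2$ and
$\int\tilde t_k^2\tilde l_k^2\le\int t_k\tilde t_k\tilde l_k^2$. Expanding the
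square therefore gives
\[
\|t_kl_k-\tilde t_k\tilde l_k\|_2^2\le\int t_k\tilde t_k(l_k-\tilde l_k)^2
\le(\theta+o(1))\|l_k-\tilde l_k\|_2^2,
\]
where the last step uses (i).

We have $l_{k+1}=\phi(t_kl_k)$, where $\phi(s)=\varphi(s^2)$ is convex and
increasing for $s\ge0$. By (i) and \eqref{eq:star}, $\|t_kl_k\|_\infty$ and
$\|\tilde t_k\tilde l_k\|_\infty$ tend to $s_\star=\sqrt\theta/(1-\theta)$. Since
$\phi'(s_\star)=2\sqrt\theta/(1+\theta)$, the bound follows.

For sharpness, take a scalar plant with $A=0$. Then $\Gamma=0$ and
$T_\circ^*T_\circ$ is a positive constant. Choose $\gamma$ so that this constant
equals $\theta\gamma$. Constant initializations follow the strictly increasing
map $l\mapsto\varphi(\theta l^2)$. Its derivative at the fixed point
$1/(1-\theta)$ is $2\theta/(1+\theta)$. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{ap:counter}

Let $\mathcal W$ be the Banach algebra of absolutely convergent Fourier series
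with real coefficients, and let $\mathcal W_+$ be its causal subalgebra. By
Wiener's lemma and the holomorphic functional calculus, the inverse, logarithm
and square root are real-analytic maps on the positive definite matrices over
$\mathcal W$.

\begin{lemma}\label{lem:rh}
Let $\alpha,\beta\in\mathcal W$ be strictly positive, and let $\nu>0$. For each
$y\in\mathcal W$ there is exactly one pair $h,g\in\mathcal W_+$ with
\[
\alpha h+\beta\bar g=y,\qquad g(\infty)=\nu h(\infty).
\]
It depends continuously on $(\alpha,\beta,\nu,y)$.
\end{lemma}

\begin{proof}
Splitting $\log(\beta/\alpha)$ gives $\beta/\alpha=\xi\bar\xi$, with $\xi$
invertible in $\mathcal W_+$ and $\xi(\infty)>0$. The equation becomes
$h/\xi+\overline{\xi g}=y/(\alpha\xi)$. This fixes the nonconstant coefficients
of $h/\xi$ and $\xi g$. The constant coefficient of the left side is
$h(\infty)(\xi(\infty)^{-1}+\nu\xi(\infty))$, which fixes $h(\infty)$. Each of
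these steps is continuous in the data.
\end{proof}

\subsection*{The plants}

Let $a=9/10$ and $q(z)=|1-az|^{-2}\le100$. Take $0<\varepsilon<1/100$ and
$\tau\in[0,a]$. For a number $e\in(1,a^{-2})$ chosen below, set
\[
A=\begin{bmatrix}ae&0\\0&\varepsilon\tau\end{bmatrix},\quad
B_u=\begin{bmatrix}\sqrt{(e-1)(1-a^2e)}\\0\end{bmatrix},\quad
B_w=\begin{bmatrix}\sqrt{\varepsilon e}&0\\
0&\sqrt{(1-\varepsilon)(1-\varepsilon\tau^2)}\end{bmatrix}.
\]
Both $(A,B_u)$ and $(A,B_w)$ are stabilizable. The Riccati solution is diagonal,
with $P_{11}=(1-a^2e)^{-1}$. It gives $R_e=e$ and
$A_K=\diag(a,\varepsilon\tau)$. Consequently
\[
\Gamma=-\frac{c_e\,z}{1-az}\begin{bmatrix}1&0\end{bmatrix},\qquad
c_e=a\sqrt{\frac{\varepsilon(e-1)}{1-a^2e}} .
\]
A scalar channel has noncausal cost $B_w^2/(|z-A|^2+B_u^2)$. Hence
$T_\circ^*T_\circ=\diag(R_1,R_2)$, where
\[
R_1=\varepsilon q,\qquad
R_2=1-\varepsilon\frac{|z-\tau|^2}{|z-\varepsilon\tau|^2}>0 .
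\]
Put $\sigma=q/\varepsilon^2$. Let $\ell_1>1$ be the positive root of
$(1-R_1)\ell_1^2-\ell_1=\sigma$, and let $\ell_2=1/(1-R_2)>1$. Let
$\lambda_i$ be the invertible element of $\mathcal W_+$ with $|\lambda_i|=\ell_i$
and $\lambda_i(\infty)>0$. Explicitly,
\begin{equation}\label{eq:ell}
\varepsilon\ell_1=\frac{\varepsilon+\sqrt{\varepsilon^2+4(1-\varepsilon q)q}}
{2(1-\varepsilon q)},\qquad
\varepsilon\lambda_2=\frac{(1-\varepsilon\tau z^{-1})^2}{(1-\tau z^{-1})^2}.
\end{equation}
The function $\lambda_1$ depends on neither $e$ nor $\tau$, and
$\lambda_1(1/a)>0$. Since $c_e$ ranges over $(0,\infty)$, we can choose $e$ so
that $c_e\lambda_1(1/a)=1/\varepsilon$.

Let $L_\star=\diag(\lambda_1,\lambda_2)$ and $f(N)=N-\sqrt N$. For causal $L$,
\eqref{eq:S} gives $S_L=\Gamma\,L(1/a)$. Therefore
\[
W_{L_\star}=\diag(\sigma+R_1\ell_1^2,\ R_2\ell_2^2)=f(L_\star^*L_\star).
\]
For $N\succ0$ and $W\succeq0$, the equations $f(N)=W$ and $N=\varphi(W)^2$ are
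equivalent. So $L_\star$ is a fixed point of $\mathcal F_1$. By \eqref{eq:G},
$M_\star=L_\star L_\star^*$ satisfies $R_{M_\star}=I-M_\star^{-1/2}$. In
particular, $\gamma_\infty<1$.

\subsection*{Linearization}

Write $L=L_\star(I+H)$, where $H$ ranges over the Banach space
\[
\mathcal H=\{H\in\mathcal W_+^{2\times2}:H_{21}(\infty)=\nu H_{12}(\infty)\},
\qquad\nu=\lambda_1(\infty)/\lambda_2(\infty)=\varepsilon\lambda_1(\infty).
\]
This space does not depend on $\tau$. For small $H$, the factor $L$ is causally
invertible and $L(\infty)\succ0$. Put $\omega_{ij}=1-1/(\ell_i+\ell_j)>0$. The
derivatives of $f(L^*L)$ and $W_L$ at $H=0$ are
\begin{align}
(Df[H])_{ij}&=\omega_{ij}\bigl(\ell_i^2H_{ij}+\ell_j^2\overline{H_{ji}}\bigr),
\label{eq:Df}\\
(DW[H])_{ij}&=R_i\ell_i^2H_{ij}+R_j\ell_j^2\overline{H_{ji}}
+\sigma\begin{bmatrix}2H_{11}(1/a)&H_{12}(1/a)\\H_{12}(1/a)&0\end{bmatrix}_{ij}.
\label{eq:DW}
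\end{align}
The map $H_{ii}\mapsto x_i:=H_{ii}+\overline{H_{ii}}$ is an isomorphism from
$\mathcal W_+$ onto the real-valued elements of $\mathcal W$. Together with
Lemma~\ref{lem:rh}, this shows that $Df$ is an isomorphism from $\mathcal H$ onto
the Hermitian matrices over $\mathcal W$. By the inverse function theorem and the
uniqueness of the factor in \eqref{eq:orig}, $\mathcal F_1$ is smooth near
$L_\star$. Its derivative in the coordinate $H$ is $(Df)^{-1}DW$.

For $t\ge1$, put $\alpha_t=(t\omega_{12}+R_1)\ell_1^2$ and
$\beta_t=(t\omega_{12}+R_2)\ell_2^2$. Let $h_t,g_t\in\mathcal W_+$ solve
\begin{equation}\label{eq:ht}
\alpha_th_t+\beta_t\bar g_t=\sigma,\qquad g_t(\infty)=\nu h_t(\infty),
\end{equation}
and define the real continuous function $\chi_\varepsilon(t,\tau)=1+h_t(1/a)$. If
$\chi_\varepsilon(t,\tau)=0$, then
$H=\bigl[\begin{smallmatrix}0&h_t\\g_t&0\end{smallmatrix}\bigr]\neq0$ satisfies
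$DW[H]=-t\,Df[H]$ by \eqref{eq:Df}--\eqref{eq:ht}. In that case $-t$ is an
eigenvalue.

Now let $\varepsilon\to0$. By \eqref{eq:ell}, the following limits hold in
$\mathcal W$:
\[
\varepsilon\ell_1\to\sqrt q,\qquad\varepsilon\ell_2\to|1-\tau z|^{-2},\qquad
\omega_{12}\to1,\qquad R_1\to0,\qquad R_2\to1 .
\]
Also $\nu=\exp\int\log(\varepsilon\ell_1)\to1$. After division by $\sigma$,
equation \eqref{eq:ht} tends to
\[
th+(t+1)|\psi|^2\bar g=1,\qquad g(\infty)=h(\infty),\qquad
\psi(z)=\frac{1-az^{-1}}{(1-\tau z^{-1})^2}.
\]
Substitution verifies that its solution is
\[
h=\frac1t\Bigl(1-\frac{t+1}{2t+1}\,\psi\Bigr),\qquad g=\frac1{(2t+1)\psi}.
\]
By the continuity in Lemma~\ref{lem:rh},
\[
\lim_{\varepsilon\to0}\chi_\varepsilon(t,\tau)
=\frac{t+1}t\Bigl(1-\frac{\psi(1/a)}{2t+1}\Bigr),\qquad
\psi(1/a)=\frac{1-a^2}{(1-\tau a)^2}.
\]
Here $\psi(1/a)=19/100$ at $\tau=0$, and $\psi(1/a)=100/19\in(5,7)$ at $\tau=a$.
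We may therefore fix $\varepsilon>0$ such that
\begin{equation}\label{eq:signs}
\chi_\varepsilon(2,a)<0<\chi_\varepsilon(3,a),\qquad
\chi_\varepsilon(1,a)<0<\chi_\varepsilon(1,0).
\end{equation}
The first pair of inequalities and the intermediate value theorem prove (i), with
$\tau=a$.

\subsection*{An orbit of period two}

Let $\Sigma=\diag(1,-1)$ and
$\Pi=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$. Since
$\Gamma\Sigma=\Gamma$ and $T_\circ^*T_\circ$ is diagonal,
$\mathcal F_1(\Sigma L\Sigma)=\Sigma\mathcal F_1(L)\Sigma$. It therefore suffices
to find a nondiagonal $L$ with $\mathcal F_1(L)=\Sigma L\Sigma$. For
$L=L_\star(I+H)$, define the smooth map
\[
\mathcal E(H,\tau)=\Sigma f(L^*L)\Sigma-W_L+\sigma H_{12}(1/a)\,\Pi .
\]
Then $\mathcal E(0,\tau)=0$. By \eqref{eq:Df} and \eqref{eq:DW}, the derivative
in $H$ at zero has the entries
\begin{align*}
(1,1)&:\ (\sigma+\ell_1/2)\,x_1-\sigma\,\pi(x_1),\\
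(2,2)&:\ (\ell_2/2)\,x_2,\\
(1,2)&:\ -\bigl(\alpha_1H_{12}+\beta_1\overline{H_{21}}\bigr).
\end{align*}
Here $\pi(x)=(1-a^2)\int qx$ is the Poisson average at $a$, so that
$\pi(x_1)=2H_{11}(1/a)$.

The first operator is a rank-one perturbation of an invertible multiplication. It
is invertible because $\pi\bigl(\sigma/(\sigma+\ell_1/2)\bigr)<1$. The second is
an invertible multiplication, and the third is invertible by Lemma~\ref{lem:rh}.

The implicit function theorem now applies, uniformly over the compact interval
$\tau\in[0,a]$. For all small real $s$, it gives a solution $H(s,\tau)=O(s)$,
continuous in $\tau$, of
\[
\mathcal E(H,\tau)=-s\sigma\Pi .
\]
Differentiating at $s=0$ and comparing with \eqref{eq:ht} gives
$H_{12}=sh_1+o(s)$. Hence
\[
\mu(s,\tau):=s+H_{12}(1/a)=s\,\chi_\varepsilon(1,\tau)+o(s).
\]
Fix a sufficiently small $s>0$. By \eqref{eq:signs}, $\mu(s,a)<0<\mu(s,0)$, so
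$\mu(s,\tau)=0$ for some $\tau\in(0,a)$. For this plant, the equation for $H$
becomes $\Sigma f(L^*L)\Sigma=W_L$. The function $\Sigma L\Sigma$ is causally
invertible and positive definite at infinity, so
$\mathcal F_1(L)=\Sigma L\Sigma$. Finally, $H_{12}(1/a)=-s\neq0$, so
$\Sigma L\Sigma\ne L$. This proves (ii). \qed

\end{document}
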